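\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\EE}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\Rm}{\mathcal R_{\mathrm{mon}}}
\newcommand{\Rc}{\mathcal R_{\mathrm{cvx}}}
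\newcommand{\Ec}{\mathcal E_{\mathrm{cvx}}}
\newcommand{\Ea}{\mathcal E_{\mathrm{all}}}

\title{Maximally Monotone Operators versus Convex Regularizers:\\
Sharp Gaps for Least Squares Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play methods with firmly nonexpansive denoisers regularize an inverse problem by a maximally monotone operator (MMO), which need not be the subdifferential of a convex function. We determine how much accuracy this freedom can bring when both approaches use the least squares data fit term and are optimally adapted to the problem. In finite dimension and under white Gaussian noise, we prove that, for \emph{every} injective observation operator with condition number $\kappa$, the largest gain in mean squared error over all signal distributions is of order $\kappa^2$. The constants are universal, and this order is reached by a distribution on three signals. For ill-posed problems with bounded noise, we show that the convergence rate itself can improve. For every nonzero integrable blur kernel on $\RR^d$ and every $p\in\,]0,1]$, we construct a bounded signal class on which one MMO, scaled by the noise level $\delta$, attains the optimal worst-case error $\delta^p$, whereas the best convex regularizers attain exactly the order $\delta^{2p/(2+p)}$. No larger loss of exponent is possible on a bounded class. For $p<1$, a strict loss is also established for compact operators whose singular values follow a power law.
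\end{abstract}

\section{Introduction}

Let $H$ be a bounded linear operator from a real Hilbert space $\HH$ to a real Hilbert space $\GG$, and let $z$ be a noisy observation of $H\overline x$. A standard estimate of the signal $\overline x$ is obtained by solving
\begin{equation}\label{e:min}
\underset{x\in\HH}{\text{minimize}}\;\; \tfrac12\|Hx-z\|^2+g(x),
\end{equation}
where the regularizer $g$ is proper, lower semicontinuous, and convex. The optimality condition for \eqref{e:min} is the instance $A=\partial g$ of the inclusion
\begin{equation}\label{e:mon}
0\in H^*(Hx-z)+Ax,
\end{equation}
in which $A$ is a maximally monotone operator (MMO). Pesquet, Repetti, Terris, and Wiaux \cite{PRTW} proposed to learn a general MMO from data, by training a firmly nonexpansive network as its resolvent. The plug-and-play (PnP) iteration \cite{VBW}
\[
x_{n+1}=J_{\gamma A}\big(x_n-\gamma H^*(Hx_n-z)\big),\qquad 0<\gamma<2/\|H\|^2,
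\]
then converges weakly to a solution to \eqref{e:mon} whenever one exists. Their starting point is the expectation that \eqref{e:mon} should be more effective than \eqref{e:min}, and their deblurring experiments support it.

Experiments, however, compare particular regularizers, and cannot exclude that a better convex function would close the gap. Rockafellar's characterization of subdifferentials by cyclic monotonicity \cite{Roc} shows that the class of MMOs is strictly larger, but gives no information on reconstruction errors. The question matters because the loss of an objective function is a recognized drawback of PnP methods \cite{RS}, and much effort has gone into models which retain one \cite{GNBDU,HLP}. We therefore ask by how much the best MMO can outperform the best convex regularizer on a given inverse problem.

Several lines of work are related to this question. PnP schemes have been shown to be convergent regularization methods under suitable assumptions \cite{EH,HMSS}. Rates for a prescribed convex regularizer are described by source conditions \cite{BO,Fle}, and the choice of a regularizer suited to a given signal model is studied in \cite{LOSC,TGV}. The closest lower bounds are due to Celentano and Montanari \cite{CM} and to Tan, Yang, and Rush \cite{TYR}. They concern symmetric or separable convex penalties with large random designs, and they compare them with Bayesian message passing. Here the observation operator is fixed, the convex function is arbitrary, and its competitor must itself be monotone.

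We prove two main results. The first one (Theorem~\ref{t:kappa}) concerns white Gaussian noise in finite dimension. For every injective $H$ with condition number $\kappa$, the supremum over all signal distributions of the ratio between the two optimal mean squared errors lies between $\kappa^2/7500$ and $8\kappa^2$. The second one (Theorem~\ref{t:rates} and Corollary~\ref{c:sharp}) concerns worst-case errors on bounded signal classes, under noise of norm at most $\delta$. If an MMO attains the rate $\delta^p$ with $p\in\,]0,1]$, then convex regularization attains $\delta^q$, where
\[
\frac1q=\frac1p+\frac12 .
\]
For every nonzero integrable blur kernel on $\RR^d$, there is a class on which this relation is exact. In particular, \eqref{e:mon} can converge at the rate $\delta$ while no choice of regularizers in \eqref{e:min} does better than $\delta^{2/3}$. Both results describe extremal signal models, and in both the data fit term is the one in \eqref{e:min}.

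Section~\ref{s:mse} deals with mean squared errors and Section~\ref{s:rates} with convergence rates. Section~\ref{s:concl} lists some remaining questions. A transport inequality is proved in Appendix~\ref{a:ot}.

\medskip
\noindent\textbf{Notation}: $\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex functions on $\HH$, and $J_A=(\Id+A)^{-1}$. For a positive diagonal matrix $\Lambda$, we set $\|u\|_\Lambda^2=\scal{u}{\Lambda u}$. Inequalities, maxima, and minima involving diagonal matrices apply to their diagonal entries. We use three classical facts.
\begin{itemize}
\item The resolvents of MMOs are exactly the firmly nonexpansive mappings, that is, the everywhere defined mappings $J$ such that $2J-\Id$ is nonexpansive \cite[Chapter 23]{BC}.
\item A mapping is a proximity operator $J_{\partial g}$, with $g\in\Gamma_0(\HH)$, if and only if it is nonexpansive and is the gradient of a convex function \cite{Mor}.
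\item A monotone operator with nonempty graph has a maximally monotone extension whose domain lies in the closed convex hull of the original domain \cite[Chapter 21]{BC}.
\end{itemize}

\section{Mean squared error under Gaussian noise}\label{s:mse}

\subsection{Two classes of estimators}

In this section, $\HH=\RR^K$ with $K\ge2$, $\GG$ is finite dimensional, and $H$ is injective. Its singular values are $s_1\ge\dots\ge s_K>0$, and $\kappa=s_1/s_K$. We observe $z=H\overline x+\nu w$, where $\nu>0$, the law $\mu$ of $\overline x$ has a finite second moment, and $w$ is an independent standard Gaussian vector. For every MMO $A$, \eqref{e:mon} has a unique solution $\widehat x_A(z)$.

\begin{definition}
The optimal risks of operator regularization and of convex regularization are
\[
\Rm(\mu,\nu)=\inf_{A\text{ MMO}}\EE\|\widehat x_A(z)-\overline x\|^2,
\qquad
\Rc(\mu,\nu)=\inf_{g\in\Gamma_0(\HH)}\EE\|\widehat x_{\partial g}(z)-\overline x\|^2 .
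\]
\end{definition}

The regularizers may thus depend on $H$, $\mu$, and $\nu$. Let $H=O_1SO_2^*$ be a thin singular value decomposition and set $U=SO_2^*\overline x$. Then $O_1^*z=U+\nu W$, where $W$ is standard Gaussian in $\RR^K$. In the variable $u=SO_2^*x$, \eqref{e:mon} reads $u=J_B(U+\nu W)$ with $B=S^{-1}O_2^*AO_2S^{-1}$. The correspondence $A\mapsto B$ is a bijection on the class of MMOs, and also on the class of subdifferentials. Hence, up to the common factor $s_K^{-2}$, which we omit from now on, the two risks are
\begin{equation}\label{e:white}
\inf_J\;\EE\|J(U+\nu W)-U\|_{\Lambda_0}^2,
\qquad
\Lambda_0=\operatorname{Diag}(s_K^2/s_i^2)_{1\le i\le K}.
\end{equation}
Here $J$ ranges over firmly nonexpansive mappings for $\Rm$, and over proximity operators for $\Rc$.

\begin{lemma}\label{l:stab}
Each of these two classes is stable under the following operations:
\begin{enumerate}
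\item\label{l:stab1} $J\mapsto cJ(\cdot/c)$, where $c>0$;
\item\label{l:stab2} $J\mapsto\EE J(\cdot+N)$, where $N$ is an integrable random vector;
\item\label{l:stab3} $J\mapsto\Pi J\Pi^*$, where $\Pi$ extracts a subset of the coordinates;
\item\label{l:stab4} passage to a locally uniform limit.
\end{enumerate}
\end{lemma}

\begin{proof}
Each operation preserves the nonexpansiveness of $2J-\Id$, that of $J$, and the property of being the gradient of a convex function.
\end{proof}

By \ref{l:stab1}, multiplying the signal and the noise level by $c$ multiplies both risks by $c^2$.

\subsection{A monotone configuration in the plane}

The lower bound comes from two points of $\RR^2$, namely $u_j=v_j+r_j$ for $j\in\{1,2\}$, where
\begin{equation}\label{e:points}
v_1=(8.4,\,3),\quad r_1=(0,\,3),\qquad v_2=(35.4,\,6),\quad r_2=(0,\,6).
\end{equation}
A resolvent can vanish on the unit disc while leaving the first coordinates of $u_1$ and $u_2$ unchanged. A proximity operator cannot, however much it alters their second coordinates.

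\begin{proposition}\label{p:plane}\
\begin{enumerate}
\item\label{p:plane1} There exists a firmly nonexpansive $J\colon\RR^2\to\RR^2$ which vanishes on the closed unit disc and satisfies $J(u_1)=v_1$ and $J(u_2)=v_2$.
\item\label{p:plane2} Let $P$ be a proximity operator on $\RR^2$ such that $P(1,0)=0$, and let $a_j$ be the first coordinate of $u_j-P(u_j)$. Then $a_1^2+a_2^2>0.0063$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:plane1}: We have $\|v_1\|^2=79.56<9^2$ and $\|v_2\|^2=1289.16<36^2$, while $\scal{v_1}{r_1}=9$ and $\scal{v_2}{r_2}=36$. Thus $\scal{v_j}{r_j-r}\ge0$ whenever $\|r\|\le1$. Moreover, $\scal{v_2-v_1}{r_2-r_1}=9$. The pairs $(v_1,r_1)$, $(v_2,r_2)$, and $(0,r)$ with $\|r\|\le1$ therefore form a monotone set. The resolvent of any maximally monotone extension has the required properties.

\ref{p:plane2}: Write $P=J_{\partial g}$, and set
\[
\widetilde v_1=P(u_1)=(8.4-a_1,\,c_1),\qquad \widetilde v_2=P(u_2)=(35.4-a_2,\,c_2).
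\]
Since $(1,0)\in\partial g(0)$, we may assume that $g(0)=0$, and then
\[
g(\widetilde v_1)+g(\widetilde v_2)\ge43.8-a_1-a_2 .
\]
Since $u_j-\widetilde v_j\in\partial g(\widetilde v_j)$, we also have
\[
g(\widetilde v_1)\le\scal{u_1-\widetilde v_1}{\widetilde v_1},
\qquad
g(\widetilde v_2)\le g(\widetilde v_1)+\scal{u_2-\widetilde v_2}{\widetilde v_2-\widetilde v_1}.
\]
Combining these three inequalities yields
\[
43.8-a_1-a_2\le 2a_1(8.4-a_1)+a_2(27-a_2+a_1)+2c_1(6-c_1)+(12-c_2)(c_2-c_1).
\]
The first two terms on the right sum to at most $16.8a_1+27a_2$. The last two sum to at most
\[
2c_1(6-c_1)+\tfrac14(12-c_1)^2=36+6c_1-\tfrac74c_1^2\le36+\tfrac{36}{7}.
\]
Hence $17.8a_1+28a_2>2.65$. Since $17.8^2+28^2<1101$, the Cauchy--Schwarz inequality gives $a_1^2+a_2^2>2.65^2/1101>0.0063$.
\end{proof}

\subsection{From a monotone operator to a convex function}

For the converse bound, we build a regularizer by transporting the law of the noisy signal onto the law of the noise. This differs from the transport denoisers of \cite{GS}, whose target is the law of the signal. The following statement is proved in Appendix~\ref{a:ot}.

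\begin{lemma}\label{l:ot}
Let $D$ be a positive diagonal matrix and let $Y=U+DW$. There exists a convex function whose gradient $T$ is nonexpansive, such that $T(Y)$ has the same law as $DW$ and, for every monotone Lipschitzian $V\colon\RR^K\to\RR^K$,
\begin{equation}\label{e:ot}
\EE\scal{V(Y)}{D^{-2}\big(T(Y)-DW\big)}\ge0 .
\end{equation}
\end{lemma}

A suitable choice of $D$ allows us to compare the two risks even at different noise levels.

\begin{proposition}\label{p:upper}
For every $\mu$ with a finite second moment, every $\nu>0$, and every $\lambda\ge1$,
\begin{equation}\label{e:upper}
\Rc(\mu,\nu)\le8\max\Big\{1,\frac{\kappa^2}{\lambda^3}\Big\}\,\Rm(\mu,\lambda\nu).
\end{equation}
\end{proposition}

\begin{proof}
By scaling, we may take $\nu=1$. Define
\[
\Lambda=\max\{\Lambda_0,\lambda^{-3}\},\qquad M=\min\{\Lambda^{-1},\lambda\},\qquad D=(\Lambda M)^{-1/2}.
\]
Then $\Lambda_0\le\Lambda\le\max\{1,\kappa^2/\lambda^3\}\Lambda_0$. On a coordinate where $\Lambda^{-1}\le\lambda$, we have $M=\Lambda^{-1}$ and $D=1$. On the others, $M=\lambda$ and $1\le D^2\le\lambda^2$. Thus $1\le D\le M\le\lambda$.

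Let $J$ be firmly nonexpansive and let $R=\EE\|J(U+\lambda W)-U\|_\Lambda^2$. It suffices to find a proximity operator $P$ such that $\EE\|P(U+W)-U\|_\Lambda^2\le8R$. Below, $W'$ is a standard Gaussian vector independent of $(U,W)$.

We first adapt $J$ to the noise $DW$. Set $C=M^{-1}D$. By Lemma~\ref{l:stab}\ref{l:stab2}, the mapping $\EE J(\cdot+\lambda(\Id-C^2)^{1/2}W')$ is the resolvent of an MMO $B$. By Jensen's inequality,
\[
e=J_B(U+\lambda CW)-U
\]
satisfies $\EE\|e\|_\Lambda^2\le R$. Moreover, $r=CW-e/\lambda$ belongs to $\lambda^{-1}B(U+e)$. Let
\[
V=\big((\lambda^{-1}B)^{-1}+M\big)^{-1}.
\]
As the inverse of a strongly monotone MMO, $V$ is single valued and everywhere defined. It satisfies $\scal{Vy-Vy'}{y-y'}\ge\|Vy-Vy'\|_M^2$, so it is monotone and $\|Vy-Vy'\|_M\le\|y-y'\|_{M^{-1}}$. With $Y=U+DW$, we have
\[
r=V(U+e+Mr)=V\big(Y+(\Id-M/\lambda)e\big).
\]
Now $M^2\Lambda\le M$, and $M^{-1}=\Lambda$ on every coordinate where $M\ne\lambda$. Therefore
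\[
\|M(V(Y)-r)\|_\Lambda\le\|V(Y)-r\|_M\le\|(\Id-M/\lambda)e\|_{M^{-1}}=\|(\Id-M/\lambda)e\|_\Lambda .
\]
Since $Mr-DW=-Me/\lambda$ and $(1-t)^2+t^2\le1$ on $[0,1]$, it follows that
\begin{equation}\label{e:MV}
\|MV(Y)-DW\|_\Lambda\le\|(\Id-M/\lambda)e\|_\Lambda+\|Me/\lambda\|_\Lambda\le\sqrt2\,\|e\|_\Lambda .
\end{equation}

Let $T$ be given by Lemma~\ref{l:ot}. As $T(Y)$ and $DW$ have the same law and $M\Lambda=D^{-2}$,
\[
\EE\|T(Y)-MV(Y)\|_\Lambda^2-\EE\|DW-MV(Y)\|_\Lambda^2
=-2\,\EE\scal{V(Y)}{D^{-2}(T(Y)-DW)}\le0 .
\]
The triangle inequality and \eqref{e:MV} then give $\EE\|T(Y)-DW\|_\Lambda^2\le8R$. The mapping $P_0=\Id-T$ is a proximity operator, and $P_0(Y)-U=DW-T(Y)$. By Lemma~\ref{l:stab}\ref{l:stab2} and Jensen's inequality, $P=\EE P_0(\cdot+(D^2-\Id)^{1/2}W')$ has the required property.
\end{proof}

\subsection{The condition number theorem}

We can now determine the largest possible gain for every injective observation operator.

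\begin{theorem}\label{t:kappa}
Let $K\ge2$, let $H$ be injective on $\RR^K$ with condition number $\kappa$, and let $\nu>0$.
\begin{enumerate}
\item\label{t:kappa1} There exists a distribution $\mu$ supported on three points such that
\[
\Rc(\mu,\nu)\ge\frac{\kappa^2}{7500}\,\Rm(\mu,\nu)>0 .
\]
\item\label{t:kappa2} For every distribution $\mu$ with a finite second moment, $\Rc(\mu,\nu)\le8\kappa^2\,\Rm(\mu,\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:kappa1}: By scaling, it is enough to prove the claim for one value of $\nu$, which we take small. In \eqref{e:white}, let $U$ lie in the plane formed by the $K$th and the first coordinates, in this order, and let $\Pi$ extract these coordinates.

A firmly nonexpansive $J$ on this plane extends to the firmly nonexpansive mapping $\Pi^*J\Pi$, with the same risk. A proximity operator on $\RR^K$ can be averaged over the noise in the other coordinates and then restricted to the plane. By Lemma~\ref{l:stab} and Jensen's inequality, this gives a proximity operator with no larger risk. We may therefore work in $\RR^2$, with $\Lambda_0=\operatorname{Diag}(1,\kappa^{-2})$.

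Set $\epsilon=\exp(-1/(2\nu^2))$. Let $U$ equal each of $u_1$ and $u_2$ with probability $\epsilon$, and $0$ otherwise. This calibration is the usual one for sparse priors \cite{DJHS}. Since the three conditional laws of the observation are equivalent, even the posterior mean has a positive risk, so $\Rm>0$.

Let $J$ be as in Proposition~\ref{p:plane}\ref{p:plane1}. Then $\|J(y)\|\le\max\{\|y\|-1,0\}$. In the plane, $\|W\|$ exceeds $t$ with probability $\exp(-t^2/2)$, and so
\[
\EE\|J(\nu W)\|_{\Lambda_0}^2\le\int_0^\infty2t\exp\Big(-\frac{(1+t)^2}{2\nu^2}\Big)dt\le2\nu^2\epsilon .
\]
In addition, $\|J(u_j+\nu W)-u_j\|_{\Lambda_0}\le\|r_j\|/\kappa+\nu\|W\|$. Consequently,
\begin{equation}\label{e:limsup}
\limsup_{\nu\to0}\;\epsilon^{-1}\Rm\le\frac{\|r_1\|^2+\|r_2\|^2}{\kappa^2}=\frac{45}{\kappa^2}.
\end{equation}

We claim that $\Rc\ge0.0063\,\epsilon$ for all small $\nu$. Otherwise, there are $\nu_n\to0$ and proximity operators $P_n$ whose risks are at most $0.0063\,\epsilon_n$. On the unit disc, the density of $\nu_nW$ is at least $\epsilon_n/(2\pi\nu_n^2)$. The contribution of the event $U=0$ thus gives
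\[
\int_{\|y\|\le1}\|P_n(y)\|_{\Lambda_0}^2\,dy=O(\nu_n^2).
\]
Since the $P_n$ are nonexpansive, a subsequence converges locally uniformly to a mapping $P$ which vanishes on the closed unit disc. By Lemma~\ref{l:stab}\ref{l:stab4}, $P$ is a proximity operator. The contribution of the other two atoms gives, in the limit,
\[
\|P(u_1)-u_1\|_{\Lambda_0}^2+\|P(u_2)-u_2\|_{\Lambda_0}^2\le0.0063,
\]
which contradicts Proposition~\ref{p:plane}\ref{p:plane2}. The claim and \eqref{e:limsup} prove \ref{t:kappa1}, because $0.0063/45>1/7500$.

\ref{t:kappa2}: Take $\lambda=1$ in Proposition~\ref{p:upper}.
\end{proof}

\begin{remark}
In this example, the MMO removes the noise around the origin and places its whole bias along the best observed singular vector. A convex regularizer has to leave a fixed amount of bias along the worst observed one, where it is amplified $\kappa$ times more. The distribution is tuned to the noise level. For any distribution, \eqref{e:upper} shows that the gain drops to at most $8$ if the convex method is given a noise level smaller by the factor $\kappa^{2/3}$. We have not tried to optimize the numerical constants.
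\end{remark}

\section{Convergence rates for ill-posed problems}\label{s:rates}

\subsection{Worst-case errors}

We now show that, in infinite dimension, a single signal class can separate the two approaches at all small noise levels. We adopt the deterministic setting of regularization theory \cite{EHN}. The operator $H\colon\HH\to\GG$ is bounded and linear, and $\XX\subset\HH$ is nonempty and bounded. A pair $(\overline x,z)$ is \emph{$\delta$-admissible} if $\overline x\in\XX$ and $\|z-H\overline x\|\le\delta$.

\begin{definition}
For an MMO $A$, $\mathcal E(A,\delta)$ is the supremum of $\|\widehat x-\overline x\|$ over all $\delta$-admissible pairs $(\overline x,z)$ and all solutions $\widehat x$ to \eqref{e:mon}. It is $+\infty$ if \eqref{e:mon} has no solution for some such pair. We set
\[
\Ec(\delta)=\inf_{g\in\Gamma_0(\HH)}\mathcal E(\partial g,\delta),
\qquad
\Ea(\delta)=\inf_{\Phi\colon\GG\to\HH}\;\sup_{(\overline x,z)\ \delta\text{-admissible}}\|\Phi(z)-\overline x\| .
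\]
\end{definition}

In $\Ec(\delta)$, the whole function $g$ may be redesigned for each $\delta$. In this section, the symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants which do not depend on $\delta\in\,]0,1]$, on the regularizer, or on the indices $k$ and $i$ introduced below.

\subsection{A rate which convex regularization always attains}

The next result limits the loss due to convexity. Its proof uses the convex envelope of a function augmented by a quadratic term, a device which is familiar in nonconvex optimization \cite{Car}.

\begin{proposition}\label{p:always}
Let $p\in\,]0,1]$ and assume that $\Ea(\delta)\lesssim\delta^p$. Then $\Ec(\delta)\lesssim\delta^{2p/(2+p)}$.
\end{proposition}

\begin{proof}
If $x,x'\in\XX$ and $\|Hx-Hx'\|\le\delta$, then $(x,Hx)$ and $(x',Hx)$ are both $\delta$-admissible, so $\|x-x'\|\le2\Ea(\delta)$. Since $\XX$ is bounded, there exists $L>0$ such that
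\begin{equation}\label{e:holder}
(\forall(x,x')\in\XX^2)\qquad\|x-x'\|\le L\|Hx-Hx'\|^p .
\end{equation}
Let $\mathcal C\subset\HH\times\RR$ be the closed convex hull of $\{(x,\|Hx\|^2)\mid x\in\XX\}$. This set is weakly compact, so $g_0(m)=\min\{t\mid(m,t)\in\mathcal C\}$ defines a function in $\Gamma_0(\HH)$ with bounded domain. The function $v=g_0-\|H\cdot\|^2$ is nonnegative and vanishes on $\XX$. For $\eta\in\,]0,1[$, set
\[
g(x)=\frac{\eta(1-\eta)}2\,g_0\Big(\frac{x}{1-\eta}\Big).
\]
Problem \eqref{e:min} then has a solution, and its objective at $x=(1-\eta)m$ equals
\[
\frac{1-\eta}2\Big(\|Hm-z\|^2+\eta\,v(m)\Big)+\frac\eta2\|z\|^2 .
\]
Let $(\overline x,z)$ be $\delta$-admissible and let $\widehat x=(1-\eta)\widehat m$ be any solution. Comparison with $m=\overline x$ gives $\|H\widehat m-z\|\le\delta$ and $v(\widehat m)\le\delta^2/\eta$. The condition
\[
\big(\|m-\overline x\|/L\big)^{2/p}\le t-2\scal{Hm}{H\overline x}+\|H\overline x\|^2
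\]
defines a closed convex set of pairs $(m,t)$. By \eqref{e:holder}, this set contains the generators of $\mathcal C$, hence $\mathcal C$ itself. At $(\widehat m,g_0(\widehat m))$, we obtain
\[
\big(\|\widehat m-\overline x\|/L\big)^{2/p}\le v(\widehat m)+\|H\widehat m-H\overline x\|^2\le5\delta^2/\eta .
\]
Thus $\|\widehat x-\overline x\|\le\eta\sup_{x\in\XX}\|x\|+L(5\delta^2/\eta)^{p/2}$. It remains to choose $\eta=\frac12\delta^{2p/(2+p)}$.
\end{proof}

\subsection{Signals indexed by a binary tree}

Let $k\ge1$ be an integer and let $0<h\le\ell$. For $t\in\{0,\dots,k\}$, let $\mathcal T_t$ be the set of vectors in $\RR^k$ whose first $t$ entries are $\pm1$ and whose other entries vanish. We consider the signals
\begin{equation}\label{e:tree}
u_\xi=\big(h\,(t\bmod2),\;\ell\xi\big)\in\RR\times\RR^k,
\qquad\xi\in\mathcal T_t,\quad0\le t\le k .
\end{equation}
Coordinates are numbered from $0$ to $k$. Coordinate $0$ records the parity of the depth of $\xi$, and it will be the poorly observed one. Note that $u_0=0$. An MMO can recover this parity exactly, by shrinking only the last nonzero entry of $\xi$.

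\begin{proposition}\label{p:treemon}
There exists an MMO $B$ on $\RR^{1+k}$, with $0\in B0$ and with domain contained in $[0,h]\times[-2\ell,2\ell]^k$, which has the following properties. Let $\delta>0$, let $\|w\|\le\delta$, and let $\widehat u=J_{\delta B}(u_\xi+w)$, where $u_\xi$ is any of the signals \eqref{e:tree}.
\begin{enumerate}
\item\label{p:treemon1} We have $\|\widehat u-u_\xi\|\le\|w\|+4\delta$. If $\xi=0$, then $\|\widehat u-u_\xi\|\le\|w\|$.
\item\label{p:treemon2} If $40\delta\le\ell$, then $\widehat u$ and $u_\xi$ have the same coordinate $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\xi\in\mathcal T_t$, let $\xi^\sharp$ be obtained from $\xi$ by keeping its $t$th entry and cancelling the others, with $0^\sharp=0$. Set $b=4h/\ell\le4$, and consider all the pairs
\begin{equation}\label{e:graph}
\big(u_\xi+(0,\zeta),\;(r,\,b\,\xi^\sharp)\big),
\qquad\|\zeta\|_\infty\le\ell/8,\quad|r|\le1 .
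\end{equation}
Let us check that they form a monotone set. Take two of them, with depths $t\le t'$, and put $\Delta=\ell(\xi'-\xi)+\zeta'-\zeta$.

If $t=t'$, coordinate $0$ contributes nothing to the monotonicity product. The other coordinates contribute $b\scal{\xi'^\sharp-\xi^\sharp}{\Delta}$, which is either zero or at least $2b(2\ell-\ell/4)$.

If $t<t'$, the entry of $\xi$ with index $t'$ vanishes, so $\scal{\xi'^\sharp}{\Delta}\ge3\ell/4$. Since $\scal{\xi^\sharp}{\xi'-\xi}\le0$, we also have $\scal{\xi^\sharp}{\Delta}\le\ell/4$. The product is therefore at least $-2h+b\ell/2=0$.

Let $B$ be a maximally monotone extension of \eqref{e:graph} whose domain lies in the closed convex hull of the original one. Then $0\in B0$, and the domain is as stated. Since $u_\xi=J_{\delta B}(u_\xi+\delta(0,b\,\xi^\sharp))$, nonexpansiveness gives \ref{p:treemon1}.

For \ref{p:treemon2}, write $w=(w_0,w')$ and choose $r=w_0/\delta$ and $\zeta=w'-\delta b\,\xi^\sharp$. Then $|r|\le1$ and $\|\zeta\|_\infty\le5\delta\le\ell/8$. By \eqref{e:graph}, $\widehat u=u_\xi+(0,\zeta)$.
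\end{proof}

The bias of this operator is proportional to $h/\ell$, whatever the depth $k$. For a convex function, the situation is different. Every internal vertex of the tree is the midpoint of its two children, so the cost of following the parity accumulates over the levels.

\begin{proposition}\label{p:treecvx}
Let $\psi\colon\RR^{1+k}\to\RR$ be convex with a nonexpansive gradient. For every vertex $\xi$, set $y_\xi=(h/2,\ell\xi)$ and write
\[
y_\xi-\nabla\psi(y_\xi)-u_\xi=(a_\xi,c_\xi)\in\RR\times\RR^k .
\]
Then
\[
\max_\xi|a_\xi|\ge\frac h4
\qquad\text{or}\qquad
\max_\xi\|c_\xi\|\ge\frac{\sqrt k\,h^2}{8\ell}.
\]
\end{proposition}

\begin{proof}
Assume that $|a_\xi|<h/4$ for every $\xi$. For $\tau\in\RR$, let $\psi_t(\tau)$ be the average of $\psi(\tau,\ell\xi)$ over $\xi\in\mathcal T_t$, and set $\chi_t=\psi_{t+1}-\psi_t$. By convexity and the midpoint property, $\chi_t\ge0$ on $\RR$. Each $\psi_t'$ is nondecreasing and $1$-Lipschitzian, so $\chi_t'$ is $1$-Lipschitzian. Hence
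\[
0\le\chi_t\big(\tau-\chi_t'(\tau)\big)\le\chi_t(\tau)-\tfrac12\chi_t'(\tau)^2 .
\]
For $\xi\in\mathcal T_t$, we have $\nabla\psi(y_\xi)=\big((-1)^th/2-a_\xi,\,-c_\xi\big)$. Thus $|\chi_t'(h/2)|\ge h/2$, and so $\chi_t(h/2)\ge h^2/8$. On the other hand, for $\xi\in\mathcal T_k$, convexity gives
\[
\psi(y_\xi)-\psi(y_0)\le\scal{\nabla\psi(y_\xi)}{y_\xi-y_0}\le\ell\sqrt k\,\|c_\xi\| .
\]
Summing over $t$ and averaging over $\mathcal T_k$, we conclude that
\[
\frac{kh^2}{8}\le\psi_k(h/2)-\psi_0(h/2)\le\ell\sqrt k\,\max_\xi\|c_\xi\| .\qedhere
\]
\end{proof}

\subsection{The rate separation theorem}

We place trees of increasing depth in orthogonal spectral subspaces of $H^*H$. This is possible in two standard situations.

\begin{assumption}\label{as:H}
One of the following holds.
\begin{itemize}
\item[\rm(a)] The spectrum of $(H^*H)^{1/2}$ contains an interval $[0,s_0]$ with $s_0>0$, and $p\in\,]0,1]$. We then set $\alpha=\beta=0$.
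\item[\rm(b)] $H$ is compact, its $j$th singular value lies between two positive multiples of $j^{-\beta}$ for some $\beta>0$ and all $j\ge1$, and $p\in\,]0,1[$. We then set $\alpha=p\beta/(1-p)$.
\end{itemize}
\end{assumption}

Case (a) covers convolution on $L^2(\RR^d)$ with any nonzero integrable kernel, since the modulus of its Fourier transform is continuous and tends to zero at infinity.

\begin{theorem}\label{t:rates}
Suppose that Assumption~\ref{as:H} holds, and define $q<p$ by
\begin{equation}\label{e:q}
\frac1q=\frac1p+\frac1{2+4(\alpha+\beta)} .
\end{equation}
There exist a bounded set $\XX\subset\HH$, which is compact in case {\rm(b)}, and an MMO $A$ such that, for $\delta\in\,]0,1]$,
\begin{enumerate}
\item\label{t:rates1} $\mathcal E(\delta A,\delta)\asymp\Ea(\delta)\asymp\delta^p$;
\item\label{t:rates2} $\Ec(\delta)\gtrsim\delta^q$.
\end{enumerate}
\end{theorem}

\begin{proof}
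Let $\KK=\{16^j\mid j\ge1\}$, $\theta=\alpha+\beta+\frac12$, and $\varrho=\beta+\frac12-\frac p4$. For $k\in\KK$, set
\[
\ell_k=k^{-\theta},\qquad h_k=k^{-\theta-p/4}.
\]
Since $p(\alpha+\beta)=\alpha$, we have
\begin{equation}\label{e:exponents}
k^{\varrho}h_k=k^{\beta+1/2}\,\frac{h_k^2}{\ell_k}=k^{-\alpha-p/2}=\ell_k^{\,p}=h_k^{\,q}.
\end{equation}

We choose unit vectors $e_{k,i}$, for $k\in\KK$ and $0\le i\le k$, such that each of the families $(e_{k,i})$, $(He_{k,i})$, and $(H^*He_{k,i})$ is orthogonal, and such that $s_{k,i}=\|He_{k,i}\|$ satisfies
\begin{equation}\label{e:family}
s_{k,0}\asymp k^{-\varrho},\qquad s_{k,i}\asymp k^{-\beta}\;\;(i\ge1),\qquad\|H^*He_{k,i}\|\le2s_{k,i}^2 .
\end{equation}
In case (a), we take them in the spectral subspaces of $(H^*H)^{1/2}$ associated with pairwise disjoint open intervals. We use $]s_0k^{-\varrho}/2,\,s_0k^{-\varrho}[$ for $i=0$, and subintervals of $]s_0/2,s_0[$ for $i\ge1$. These choices are compatible because $16^\varrho\ge2$. In case (b), we take the right singular vector with index $2\lceil k^{\varrho/\beta}\rceil+1$ for $i=0$, and the one with index $2(k+i)$ for $i\ge1$.

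Let $E_k$ be the span of $e_{k,0},\dots,e_{k,k}$, let $E$ be the Hilbert sum of the $E_k$, and define
\[
S_k\colon E_k\to\RR^{1+k}\colon x\mapsto\big(s_{k,i}\scal{x}{e_{k,i}}\big)_{0\le i\le k}.
\]
Let $\mathcal U_k$ be the set of signals \eqref{e:tree} with parameters $(k,h_k,\ell_k)$, and put
\[
\XX=\bigcup_{k\in\KK}S_k^{-1}\mathcal U_k .
\]
The set $S_k^{-1}\mathcal U_k$ is finite and contains $0$. By \eqref{e:exponents} and \eqref{e:family}, its elements have norm $\lesssim k^{-\alpha}$. Hence $\XX$ is bounded, and it is compact when $\alpha>0$.

Let $B_k$ be given by Proposition~\ref{p:treemon}. We define $A$ as the Hilbert direct sum of the MMOs $S_k^*B_kS_k$ on $E_k$ and of the normal cone operator of $\{0\}$ on $E^\perp$. The resolvents of these summands are nonexpansive and fix the origin. Thus $\Id+A$ is surjective, and $A$ is an MMO by Minty's theorem.

\medskip
\noindent\ref{t:rates1}: Let $(\overline x,z)$ be $\delta$-admissible. Write $x_k$ for the component in $E_k$ of a vector $x$, and set
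\[
y_k=\big(\scal{z}{He_{k,i}}/s_{k,i}\big)_{0\le i\le k}=\overline u_k+w_k,
\qquad\overline u_k=S_k\overline x_k\in\mathcal U_k .
\]
At most one $\overline u_k$ is nonzero, and $\sum_k\|w_k\|^2\le\delta^2$ by Bessel's inequality. For $x\in E$, the component of $H^*(z-Hx)$ in $E_k$ is $S_k^*(y_k-S_kx_k)$. Therefore $x$ solves \eqref{e:mon} for the operator $\delta A$ if and only if $x\in E$ and, for every $k\in\KK$,
\[
S_kx_k=\widehat u_k:=J_{\delta B_k}(y_k).
\]
Both the existence of a solution and the bound $\mathcal E(\delta A,\delta)\lesssim\delta^p$ will follow from
\begin{equation}\label{e:sum}
\sum_{k\in\KK}\sum_{i=0}^k\frac{(\widehat u_{k,i}-\overline u_{k,i})^2}{s_{k,i}^2}\lesssim\delta^{2p}.
\end{equation}

Consider first the terms with $i=0$. They vanish when $\ell_k\ge40\delta$, by Proposition~\ref{p:treemon}\ref{p:treemon2}. The others are at most $h_k^2/s_{k,0}^2\lesssim\ell_k^{2p}$, because $\widehat u_k$ lies in the domain of $B_k$. As $(\ell_k)_{k\in\KK}$ is a geometric sequence, their sum is $\lesssim\delta^{2p}$.

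Consider now the terms with $i\ge1$. Proposition~\ref{p:treemon}\ref{p:treemon1} gives $\sum_k\|\widehat u_k-\overline u_k\|^2\le25\delta^2$. In case (a), these terms thus sum to $\lesssim\delta^2\le\delta^{2p}$. In case (b), set $k_*=\delta^{-1/(\alpha+\beta)}$. The indices $k\le k_*$ contribute $\lesssim k_*^{2\beta}\delta^2=\delta^{2p}$. By the bound on the domain of $B_k$, an index $k>k_*$ contributes $\lesssim k^{2\beta+1}\ell_k^2=k^{-2\alpha}$, and these contributions sum to $\lesssim k_*^{-2\alpha}=\delta^{2p}$. This proves \eqref{e:sum}.

Since $\Ea(\delta)\le\mathcal E(\delta A,\delta)$, it remains to bound $\Ea(\delta)$ from below. Let $k$ be the smallest element of $\KK$ such that $2\ell_k\le\delta$, so that $\ell_k\asymp\delta$. Let $x=S_k^{-1}u_\xi$ with $\xi\in\mathcal T_1$. Then $\|Hx\|\le\delta$ and $\|x\|\ge h_k/s_{k,0}\gtrsim\delta^p$. Both $(0,0)$ and $(x,0)$ are $\delta$-admissible, so $\Ea(\delta)\ge\|x\|/2\gtrsim\delta^p$.

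\medskip
\noindent\ref{t:rates2}: Let $g\in\Gamma_0(\HH)$ be such that $\varepsilon=\mathcal E(\partial g,\delta)$ is finite. Let $k$ be the smallest element of $\KK$ such that $h_k\le\delta$, so that $h_k\asymp\delta$. Define the isometry $Z\colon\RR^{1+k}\to\GG\colon y\mapsto\sum_iy_iHe_{k,i}/s_{k,i}$, and set
\[
\psi(y)=\inf_{x\in\HH}\;\tfrac12\|Hx-Zy\|^2+g(x).
\]
For a vertex $\xi$, let $\overline x_\xi=S_k^{-1}u_\xi$, and let $y_\xi$ be as in Proposition~\ref{p:treecvx}. Since $\|Zy_\xi-H\overline x_\xi\|=h_k/2$, the pair $(\overline x_\xi,Zy_\xi)$ is $\delta$-admissible. The infimum defining $\psi(y_\xi)$ is therefore attained at a point $\widehat x_\xi$ such that $\|\widehat x_\xi-\overline x_\xi\|\le\varepsilon$.

The function $\psi$ is convex, never equals $+\infty$, and is finite at $y_\xi$. It is thus finite everywhere. The function $\frac12\|\cdot\|^2-\psi$ is a supremum of affine functions, so it is convex too. It follows that $\psi$ is differentiable with a nonexpansive gradient. The quadratic function $y\mapsto\frac12\|H\widehat x_\xi-Zy\|^2+g(\widehat x_\xi)$ majorizes $\psi$ and agrees with it at $y_\xi$. Hence $\nabla\psi(y_\xi)=y_\xi-Z^*H\widehat x_\xi$ and, with the notation of Proposition~\ref{p:treecvx},
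\[
(a_\xi,c_\xi)=Z^*H(\widehat x_\xi-\overline x_\xi)
=\big(\scal{\widehat x_\xi-\overline x_\xi}{H^*He_{k,i}}/s_{k,i}\big)_{0\le i\le k}.
\]
By orthogonality and \eqref{e:family}, $|a_\xi|\lesssim k^{-\varrho}\varepsilon$ and $\|c_\xi\|\lesssim k^{-\beta}\varepsilon$. Proposition~\ref{p:treecvx} and \eqref{e:exponents} finally yield
\[
\varepsilon\gtrsim\min\Big\{k^\varrho h_k,\;k^{\beta+1/2}\frac{h_k^2}{\ell_k}\Big\}=h_k^{\,q}\asymp\delta^q .\qedhere
\]
\end{proof}

In case (a), the lower bound matches Proposition~\ref{p:always}.

\begin{corollary}\label{c:sharp}
Let $H$ be the convolution on $L^2(\RR^d)$ with a nonzero integrable kernel, or any other operator satisfying Assumption~\ref{as:H}{\rm(a)}, and let $p\in\,]0,1]$.
\begin{enumerate}
\item On every bounded class where some family of MMOs $(A_\delta)$ satisfies $\mathcal E(A_\delta,\delta)\lesssim\delta^p$, we have $\Ec(\delta)\lesssim\delta^{2p/(2+p)}$.
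\item There exist a bounded class and an MMO $A$ such that $\mathcal E(\delta A,\delta)\asymp\delta^p$ and $\Ec(\delta)\asymp\delta^{2p/(2+p)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Proposition~\ref{p:always}, since $\Ea(\delta)\le\mathcal E(A_\delta,\delta)$. When $\alpha=\beta=0$, \eqref{e:q} gives $q=2p/(2+p)$, so the second assertion follows from the first and from Theorem~\ref{t:rates}.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item For $p=1$, the exponent $2/3$ is also that of the classical saturation of quadratic Tikhonov regularization \cite{EHN}. That phenomenon concerns one particular penalty. The present bound holds for all convex penalties, including those which depend on the class and on the noise level.
\item The nonconvexity of $\XX$ is essential. If $\XX$ is bounded, closed, and convex, its indicator function yields an estimate in $\XX$ which is compatible with the data, and hence $\Ec(\delta)\le2\Ea(\delta)$.
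\end{enumerate}
\end{remark}

\section{Conclusion}\label{s:concl}

We have measured what can be gained by replacing a convex regularizer with an MMO in least squares recovery. For an injective operator in finite dimension under white Gaussian noise, the largest gain in mean squared error is of the order of the condition number of $H^*H$. For deconvolution on $\RR^d$ with bounded noise and bounded signal classes, the largest gain in the H\"older exponent is from $2p/(2+p)$ to $p$. The additional freedom advocated in \cite{PRTW} can therefore bring an accuracy which no convex regularizer reproduces with the same data fit term.

Our signal models are designed to be extremal. We do not claim that natural images exhibit gains of this size, that training for denoising finds the operators constructed here, or that the gaps persist when the data fit term is also redesigned. We have not determined the sharp exponent for compact operators, nor whether convergence rates can be separated under Gaussian white noise.

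\appendix

\section{The transport inequality}\label{a:ot}

We use the matrix form of Caffarelli's contraction theorem \cite{Caf}, for which see \cite{Val} and \cite[Theorem 5]{CP}. Let $\rho$ and $\varphi$ be positive $C^2$ probability densities on $\RR^K$ with finite second moments. Suppose that
\[
-\nabla^2\log\rho\preceq Q\preceq-\nabla^2\log\varphi
\]
for a constant positive definite matrix $Q$. Then the Brenier map \cite{Bre}, that is, the gradient of a convex function which transports $\rho$ onto $\varphi$, is nonexpansive. The use of the Monge--Amp\`ere equation below is modeled on transport proofs of Gaussian inequalities \cite{CE}.

\begin{proof}[Proof of Lemma~\ref{l:ot}]
Let $\rho$ and $\varphi$ be the densities of $Y$ and $DW$. Both are smooth and positive, and
\[
-\nabla^2\log\rho(y)=D^{-2}-D^{-2}\operatorname{Cov}(U\mid Y=y)D^{-2}\preceq D^{-2}=-\nabla^2\log\varphi .
\]
The Brenier map $T$ from $\rho$ to $\varphi$ is therefore nonexpansive. It satisfies $\rho=\varphi(T)\det\nabla T$ almost everywhere \cite{McC}, so $0\prec\nabla T\preceq\Id$ almost everywhere.

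By replacing $V$ with $V+\eta\Id$ and letting $\eta\downarrow0$ in \eqref{e:ot}, we may assume that $V$ is strongly monotone. For $t>0$, the mapping $T_t=T+tV$ is then injective and Lipschitzian, and the change of variables formula gives
\begin{equation}\label{e:area}
\int\varphi(T_t)\,|\det\nabla T_t|\le1 .
\end{equation}
Almost everywhere, the matrix $N=(\nabla T)^{-1/2}\,\nabla V\,(\nabla T)^{-1/2}$ has a positive semidefinite symmetric part. Its eigenvalues have nonnegative real parts, so $\det(\Id+tN)\ge1$. Moreover,
\[
\frac{\varphi(T_t)\det\nabla T_t}{\rho}
=\exp\Big(-t\scal{V}{D^{-2}T}-\frac{t^2}2\|D^{-1}V\|^2\Big)\det(\Id+tN).
\]
By \eqref{e:area}, this ratio, evaluated at $Y$, has expectation at most $1$. Jensen's inequality yields
\[
\frac1t\,\EE\log\det\big(\Id+tN(Y)\big)\le\EE\scal{V(Y)}{D^{-2}T(Y)}+\frac t2\,\EE\|D^{-1}V(Y)\|^2 .
\]
The integrand on the left is nonnegative. Letting $t\downarrow0$, Fatou's lemma gives
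\[
\EE\tr N(Y)\le\EE\scal{V(Y)}{D^{-2}T(Y)} .
\]
Since $(\nabla T)^{-1}\succeq\Id$ and the symmetric part of $\nabla V$ is positive semidefinite, we have $\tr N\ge\tr\nabla V$. Finally, Gaussian integration by parts in $W$ gives $\EE\tr\nabla V(Y)=\EE\scal{V(Y)}{D^{-1}W}$. These three relations prove \eqref{e:ot}.
\end{proof}

\end{document}
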